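# Performative Control of Many Risks: Safe Rollouts Always Exist, and What They Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model usually has several thresholds and must keep several risks under control. When the population reacts to the deployment, relaxing one threshold can push another risk over its limit. Existing guarantees for performative risk control cover one threshold and one risk. In this paper, we settle the problem for any number $d\ge2$ of thresholds. We show that, however strong the feedback, one can bring every risk within $\varepsilon$ of its limit (or its threshold to the minimum) without any deployment exceeding any limit. Up to absolute constants inside and outside the power, the optimal number of deployments is
$$\frac{\gamma}{\varepsilon}\,\max\Big\{1,\frac{\eta}{\varepsilon}\Big\}^{d-1}.$$
Here $\gamma$ is the sensitivity, and $\eta\le\gamma$ is the rate at which tightening a threshold can increase its own risk. Our procedure does not need to know $\eta$, while our lower bound holds even if the distribution map is known. We also prove that locating a safely reachable solution is PSPACE-hard. Lastly, we extend safe reachability to training an entire convex model under risk constraints.

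## 1 Introduction

Blackbox models now screen loan applications, filter content and triage patients. The operator of such a model rarely has a single dial. A lender has a cutoff for each product, and a moderation system has a filter for each kind of harm. Each dial comes with its own limit on errors.

Risk control sets such thresholds with finite-sample guarantees when the data distribution is fixed (Bates et al., 2021; Angelopoulos et al., 2021, 2024). But people respond to thresholds, so the distribution depends on what is deployed (Perdomo et al., 2020). Li et al. (2025) introduced *Performative Risk Control* (PRC) for this situation. PRC starts from a trivially safe threshold and lowers it in guarded steps. Every deployment respects the risk limit, and after $O(\gamma/\varepsilon)$ deployments the risk is within $\varepsilon$ of that limit.

That argument is one-dimensional: when the descent can go no further, the only risk is tight and the work is done. With two products, lowering the second cutoff may draw good applicants away from the first and raise its default rate. The descent can then be blocked by one risk while the other is far below its limit. A fixed-point theorem shows that a setting with all risks tight exists. It does not show that this setting can be reached without passing through unsafe ones.

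**Formalizing our goal.** Deploying $\lambda\in\Lambda=[0,1]^d$ induces an unknown distribution $\mathcal D(\lambda)$. For losses $\ell_1,\dots,\ell_d$, write
$$R_i(\lambda,u):=\mathbb E_{z\sim\mathcal D(\lambda)}\,\ell_i(z,u),\qquad R_i(\lambda):=R_i(\lambda,\lambda_i).$$
The user chooses limits $\alpha_1,\dots,\alpha_d$ and a tolerance $\varepsilon$. We ask for the three guarantees of Li et al. (2025), for all risks at once.

**Definition 1.1.** A sequence $\lambda^0=\mathbf 1,\lambda^1,\dots,\lambda^T$ is a *safe rollout* if, for all $i$ and $t$,

- (i) **transitions are safe:** $R_i(\lambda^{t-1},\lambda_i^t)\le\alpha_i$;
- (ii) **deployments are safe:** $R_i(\lambda^t)\le\alpha_i$.

It is *complete* if, in addition,

- (iii) **the last point is tight:** for every $i$, either $R_i(\lambda^T)\ge\alpha_i-\varepsilon$ or $\lambda_i^T=0$.

**Our contribution.** We prove that a complete safe rollout always exists and can be learned from samples (Thm. 3.3). We determine the number of deployments and samples that this takes (Thms. 3.3 and 3.4). The cost of having many thresholds is governed by a one-sided quantity $\eta$, which we call the *backfire rate*. If $\eta\le\varepsilon/300$, then $d$ thresholds take the same order of deployments as one, at any sensitivity. If $\eta$ exceeds a larger constant multiple of $\varepsilon$, every complete safe rollout can be exponentially long in $d$, and predicting where one ends is PSPACE-hard (Thm. 3.5). Sec. 4 goes beyond post-processing and safely reaches a performatively stable model under any number of convex risk constraints.

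### 1.1 Related Work

**Risk control.** The closest work is Li et al. (2025), whose model and guarantees we adopt. Angelopoulos et al. (2021) and Joshi et al. (2025) control several risks under a fixed distribution. Mahrous and Di Pietro (2026) show that nontrivial coverage under the distribution of an *exactly* stable predictor is impossible when feedback is strong. This does not conflict with our results, which concern the distributions induced by what is actually deployed.

**Performative prediction.** Retraining converges under weak feedback (Perdomo et al., 2020). Wang et al. (2023) and Zhu and Han (2026) allow decision-dependent constraints and prove convergence under contraction conditions. Under strong feedback, finding a stable model is PPAD-complete (Anagnostides et al., 2026), although stable mixtures remain easy to find (Farina and Perdomo, 2026). These results do not require the intermediate deployments to obey risk limits.

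**Fixed points and safe exploration.** We use several known ideas.

- Lemma A.2 is a discrete form of Browder's (1960) theorem, which also underlies globally convergent price adjustment (Herings et al., 1997; Herings, 2002).
- Growing a certified region by Lipschitz continuity is standard in safe exploration (Sui et al., 2015). The guarantee there is relative to whatever region is reachable. We show that the reachable region contains a solution.
- Anchoring an iteration goes back to Halpern (1967), and Diakonikolas (2025) applies it to mildly expansive maps.
- Hirsch et al. (1989) proved query lower bounds with exponent $d-2$ for Brouwer fixed points. Our bound instead concerns the length of every safe path, and it composes sawtooth maps as in Telgarsky (2016).
- Goldberg et al. (2013) proved that the homotopy method is PSPACE-complete to implement and can reverse direction exponentially often. Thm. 3.5 follows their plan of reduction. The new point is that risk limits force *every* procedure to follow a homotopy, already at constant accuracy.

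## 2 Setup

### 2.1 Setting and Notation

Let $d\ge2$. Outside Sec. 4 and its proof, $\|\cdot\|$ is the maximum norm. We write $[x]_a^b$ for the point of $[a,b]$ nearest to $x$. A point $\lambda$ is *safe* if $R_i(\lambda)\le\alpha_i$ for all $i$.

**Monotonicity.** As in the scalar theory, $\ell_i(z,u)\in[0,1]$ is continuous and non-increasing in $u\in[0,1]$, and $\ell_i(z,1)=0$.

**Data.** After deploying $\lambda^t$, we receive $n_t$ i.i.d. samples from $\mathcal D(\lambda^t)$. Their empirical risks are denoted $\widehat R_i(\lambda^t,u)$.

### 2.2 Desiderata and Significance

**Tight in every coordinate.** Condition (iii) prevents a procedure from protecting one product by keeping another needlessly closed.

**Safe throughout.** Condition (ii) covers a population that has adapted to the current thresholds. Condition (i) covers one that is still responding to the previous thresholds. Unlike PRC, we allow thresholds to rise, and Thm. 3.4 shows that this is necessary.

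## 3 Performative Control of Many Risks

### 3.1 Our Procedure

The basic move is a recalibration with a speed limit.

> **One step.** At the deployed point $\lambda$, compute for each $i$
> $$u_i=\min\{u\in[0,1]:\widehat V_i(\lambda,u)\le0\},\qquad \lambda_i'=[u_i]_{\lambda_i-h}^{\lambda_i+h},\tag{1}$$
> and propose $\lambda'$ as the next deployment.

The function $\widehat V_i$ combines the estimated excess risk with a weak pull toward an anchor. We move the anchor over a coarse grid by depth-first search, and refine the grid only if the search fails. The sensitivity determines the step length $h$. The backfire rate determines how fine the grid becomes.

### 3.2 Technical Details

**Assumption 3.1 (Sensitivity).** We know a number $\gamma$ such that $|R_i(\lambda,u)-R_i(\lambda',u)|\le\gamma\|\lambda-\lambda'\|$ for all $i,u,\lambda,\lambda'$.

This is implied by the Wasserstein condition of Li et al. (2025), imposed on each loss. There is no upper limit on $\gamma$. We take $0<\varepsilon\le\min\{\gamma,\alpha_1,\dots,\alpha_d\}$.

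**Definition 3.2 (Backfire rate).** The backfire rate is the least $\eta\ge0$ such that, for all $x,y\in\Lambda$ and all $i$,
$$y_i-x_i=\|y-x\|\quad\Longrightarrow\quad R_i(y)-R_i(x)\le\eta\,\|y-x\|.$$

In words, we tighten threshold $i$ by at least as much as any other threshold moves, and ask how fast risk $i$ can still grow. This is the one-sided Lipschitz constant for the maximum norm, truncated at zero. Monotonicity of the losses gives $\eta\le\gamma$. Sec. 5 gives a natural model with $\eta=0$ and arbitrarily large $\gamma$.

**Choice of $h$ and $n_t$.** Set
$$\zeta=\frac{\varepsilon}{150},\qquad h=\frac\zeta\gamma,\qquad n_t=\Big\lceil\zeta^{-2}\Big(\pi+\ln\frac{d(t+1)(t+2)}{\delta}\Big)\Big\rceil.$$
We measure risk by $r_i=(R_i-\alpha_i+\varepsilon/2)/\zeta$, and define $\widehat r_i$ in the same way. Thus $R_i\le\alpha_i$ means $r_i\le75$, and $R_i\ge\alpha_i-\varepsilon$ means $r_i\ge-75$.

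**Choice of $V$.** At resolution $N$, divide $\Lambda$ into $N^d$ closed cubes of side $1/N$, called *cells*. We name a cell by its center $c$. Two cells are *neighbors* if they intersect. For $b\in\{0,10\}$, let
$$V_i^{c,b}(\lambda,u)=\max\{r_i(\lambda,u),-b\}-2N(u-c_i),$$
and let $\widehat V_i^{c,b}$ be the same expression with $\widehat r_i$. It is continuous and decreasing in $u$, and nonpositive at $u=1$, so (1) is well defined.

A *$(c,b)$-leg* consists of $L=\lceil10/(Nh)\rceil$ steps (1) using $\widehat V^{c,b}$. A leg with $b=0$ looks for a safe point near $c$, and a leg with $b=10$ looks for a tight one. To *retrace* a leg is to redeploy its points in reverse order, back to its start.

> **Algorithm 1.**
>
> For $N=1,2,4,\dots$: start from $\mathbf 1$, mark only the cell $c$ containing $\mathbf 1$, and call Visit$(c)$.
>
> **Visit$(c)$:**
> 1. Run a $(c,10)$-leg and retrace it.
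> 2. While $c$ has an unmarked neighbor $c'$:
>    - mark $c'$ and run a $(c',0)$-leg;
>    - if its endpoint $x'$ satisfies $2N\|x'-c'\|\le7$, call Visit$(c')$;
>    - retrace the leg.
>
> **Safety check.** Deploy a proposal (1) only if $\widehat r_i(\lambda,\lambda_i')\le72$ for all $i$. Otherwise deploy $\mathbf 1$ and go to the next $N$.
>
> **Stopping rule.** After any deployment $\lambda$, stop if $\widehat r_i(\lambda,\lambda_i)\ge-74$ for every $i$ with $\lambda_i>0$.

### 3.3 Theoretical Guarantees

**Theorem 3.3 (Safe calibration is always possible).** Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 stops and its deployments form a complete safe rollout with
$$T\le14400\,\frac\gamma\varepsilon\,\max\Big\{1,\frac{300\,\eta}{\varepsilon}\Big\}^{d-1}.$$
It uses $O\big(T\varepsilon^{-2}\ln(dT/\delta)\big)$ samples in total.

The next theorem shows that every factor in the bound on $T$ is necessary. We write $\mathrm{kl}$ for the binary relative entropy.

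**Theorem 3.4 (Matching lower bound).** Let $\alpha_i=1/4$ for all $i$, $\varepsilon\le1/64$, $\gamma\ge2^{10}\varepsilon$ and $0\le\eta\le\gamma$. Put
$$T_0=\frac{\gamma}{2^8\varepsilon}\,\max\Big\{1,\frac{\eta}{2^{13}\varepsilon}\Big\}^{d-1}.$$
There are losses and a map $\mathcal D$, satisfying Assumption 3.1 and with backfire rate at most $\eta$, for which the following hold.

(a) Every complete safe rollout has $T\ge T_0$. If $\eta\ge2^{13}\varepsilon$, every complete safe rollout also raises some threshold.

(b) Let $\delta<1/2$. Consider any randomized procedure that achieves only (ii) and (iii), with probability at least $1-\delta$, for every map satisfying Assumption 3.1. On $\mathcal D$, in expectation, it makes at least $(1-2\delta)T_0$ deployments and draws at least $(T_0-1)\,\mathrm{kl}(1-\delta,\delta)/(700\varepsilon^2)$ samples.

Part (a) applies to a planner who knows $\mathcal D$. Part (b) shows that a learner gains nothing by giving up safe transitions. Safety also has a computational cost.

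**Theorem 3.5 (Hardness of the destination).** Fix $\alpha_i=1/4$, $\varepsilon=1/64$ and a sufficiently large absolute constant $\gamma$. Given a polynomial-time computable map $\mathcal D$ satisfying Assumption 3.1, with $d$ part of the input, it is PSPACE-hard to find a point within $1/10$ of the endpoint of some complete safe rollout.

The risks in these instances are Lipschitz. Finding a safe and tight point, with no requirement that it be safely reachable, is therefore an approximate Brouwer problem and lies in PPAD (Papadimitriou, 1994).

Without backfire, the search can be omitted and the constants become small.

**Proposition 3.6.** Suppose that $\eta=0$ and that every $\widehat R_i(\lambda^t,\cdot)$ is uniformly within $\varepsilon/4$ of $R_i(\lambda^t,\cdot)$. Then $\lceil4\gamma/\varepsilon\rceil$ steps (1) from $\mathbf 1$, with $h=\varepsilon/(4\gamma)$ and $\widehat V_i=\widehat R_i-\alpha_i+\varepsilon/2$, form a complete safe rollout.

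## 4 Extension

Li et al. (2025) name the restriction to post-processing as a limitation of their framework. We now show that safe reachability persists when a convex model is trained in full.

Let $\Theta\subset\mathbb R^p$ be compact and convex, with diameter at most $1$ in some norm. For $j=0,\dots,m$, let $R_j(\theta,\theta')=\mathbb E_{z\sim\mathcal D(\theta)}\ell_j(z,\theta')$. Here $R_0$ is the training objective and $R_1,\dots,R_m$ are the risks. Assume that:

- each $R_j$ is $\gamma$-Lipschitz in $\theta$, and continuous and convex in $\theta'$;
- a known default $\theta^0$ satisfies $R_j(\theta,\theta^0)\le\alpha_j-\varepsilon$ for all $\theta$ and all $j\ge1$.

Call $\theta$ *$\varepsilon$-stable* if $R_0(\theta,\theta)\le R_0(\theta,\theta')+\varepsilon$ for every $\theta'$ that satisfies $R_j(\theta,\theta')\le\alpha_j-\varepsilon$ for all $j\ge1$.

**Theorem 4.1 (Safe training at any sensitivity).** Suppose that each batch estimates every $R_j(\theta^t,\cdot)$ uniformly to within $\varepsilon/22$. Then there is a procedure that starts at $\theta^0$ and stops at an $\varepsilon$-stable model after at most $2(1+44\gamma/\varepsilon)^p$ deployments. Throughout, $R_j(\theta^{t-1},\theta^t)\le\alpha_j$ and $R_j(\theta^t,\theta^t)\le\alpha_j$ for all $j\ge1$.

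No strong convexity or contraction is needed, and the bound does not depend on $m$. We do not claim that it is optimal.

## 5 Example

**Credit scoring with several products.** An applicant has a random type $\omega$, which includes values $v_1,\dots,v_d$ for $d$ loan products. Meeting the standard $\lambda_i$ is costly, so the applicant chooses the product maximizing $v_i-\lambda_i$, or none if all these numbers are negative. Let
$$\ell_i(z,u)=\mathbf 1\{\text{product }i\text{ is chosen}\}\,g_i(\omega,u),$$
where $g_i$ is any loss as in Sec. 2.1. Default may be arbitrarily correlated with the values. Assume that each $v_i$ has conditional density at most $\beta$ given the other values.

Almost surely, product $i$ is chosen exactly when $v_i$ exceeds the cutoff
$$\lambda_i+\max\{0,\max_{j\ne i}(v_j-\lambda_j)\}.$$
This cutoff is $2$-Lipschitz in $\lambda$, so Assumption 3.1 holds with $\gamma=2\beta$. It cannot fall when $\lambda_i$ rises by at least as much as any other threshold moves, so $\eta=0$. By Prop. 3.6, $\lceil8\beta/\varepsilon\rceil$ deployments calibrate all the products safely, however many there are.

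## 6 Conclusion

Staying safe at every deployment never prevents tight control of many performative risks. The worst-case number of deployments is independent of the number of thresholds when tightening does not backfire, and exponential in it when tightening backfires by more than a constant multiple of the tolerance. Our upper and lower bounds have different constants in the base of the power, so they can differ by a factor $C^d$. Like PRC, our procedure needs an upper bound on the sensitivity. We have not evaluated it empirically.

## A Proofs

### A.1 Confidence width

**Lemma A.1.** With probability at least $1-\delta$, $|\widehat r_i(\lambda^t,u)-r_i(\lambda^t,u)|\le1$ for all $t$, $i$ and $u$.

*Proof.* Fix $t$ and $i$, condition on the past, and write $n=n_t$. For each sample $z$, draw $W\in[0,1]$ with $\mathbb P(W>u\mid z)=\ell_i(z,u)$. Then $\widehat R_i-R_i$ is the conditional expectation, given the batch, of the centered empirical survival function of $n$ i.i.d. copies of $W$.

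By the DKW inequality (Massart, 1990), the supremum norm of that function exceeds $x$ with probability at most $2e^{-2nx^2}$. Integration and Jensen's inequality give $\mathbb E\sup_u|\widehat R_i-R_i|\le\sqrt{\pi/(2n)}$. One sample changes this supremum by at most $1/n$. By McDiarmid's inequality, with probability at least $1-\delta'$ it is at most
$$\sqrt{\frac{\pi}{2n}}+\sqrt{\frac{\ln(1/\delta')}{2n}}\le\sqrt{\frac{\pi+\ln(1/\delta')}{n}}.$$
For $\delta'=\delta/(d(t+1)(t+2))$, this is at most $\zeta$. Take a union bound over $i$ and $t\ge0$. ∎

### A.2 Main proofs

We first show that a chain of cells containing safe points leads to an exact solution. We then show that the legs can follow this chain. Note that $r_i(\lambda)$ is continuous on $\Lambda$, and that $r_i(\lambda)<0$ when $\lambda_i=1$.

Call a cell *good* if it contains a point $y$ with $r_i(y)\le0$ for all $i$. Call it *linked* if a chain of neighboring good cells, including itself, joins it to the cell containing $\mathbf 1$.

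**Lemma A.2.** Some linked cell contains a point $y^*$ with $r_i(y^*)\le0$ for all $i$, and with $r_i(y^*)=0$ whenever $y_i^*>0$.

*Proof.* Let $A$ be the union of the linked cells and $A'$ the union of the other good cells. These are disjoint compact sets, so there is a continuous $\psi:\Lambda\to[0,1]$ equal to $0$ on $A$ and to $1$ on $A'$. By Brouwer's theorem, some $y^*$ satisfies
$$y_i^*=\big[y_i^*+r_i(y^*)\big]_{\psi(y^*)}^1\quad\text{for all }i.$$
If $r_i(y^*)>0$, then $y_i^*=1$, which is impossible. So $y^*$ lies in a good cell. If $y^*\in A'$, then $\psi(y^*)=1$ and $y^*=\mathbf 1\in A$, a contradiction. Hence $y^*\in A$ and $\psi(y^*)=0$. Now $r_i(y^*)<0$ forces $y_i^*=0$. ∎

From here on we work on the event of Lemma A.1. Write $V_i(\lambda)=V_i^{c,b}(\lambda,\lambda_i)$. Let $\Phi(\lambda)=\Phi^{c,b}(\lambda)$ be the least $\phi\ge0$ such that
$$V_i(\lambda)\le\phi\ \text{ for all }i,\qquad V_i(\lambda)\ge-\phi\ \text{ whenever }\lambda_i>0.$$

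**Lemma A.3.** Suppose that $N\ge\eta/\zeta$.

(a) For all $x,y\in\Lambda$, $N\|x-y\|\le\Phi(x)+\Phi(y)$.

(b) The proposal (1) satisfies $\Phi(\lambda')\le\max\{\Phi(\lambda)-Nh,\,2\}$.

*Proof.* Let $y_i-x_i=\|y-x\|$. From $x$ to $y$, the first term of $V_i$ grows by at most $N\|y-x\|$ and the second falls by $2N\|y-x\|$. Thus
$$y_i-x_i=\|y-x\|\quad\Longrightarrow\quad V_i(y)\le V_i(x)-N\|y-x\|.\tag{2}$$

(a) Assume $x\ne y$. After exchanging them if necessary, some $i$ has $y_i-x_i=\|y-x\|$. Then $y_i>0$, so (2) gives $-\Phi(y)\le\Phi(x)-N\|y-x\|$.

(b) Sampling error and a move of length at most $h$ each change $r_i$ by at most $1$. Hence $|V_i(\lambda')-\widehat V_i(\lambda,\lambda_i')|\le2$.

We first bound $V_i(\lambda')$ from above. If $\lambda_i'\ge u_i$, then $\widehat V_i(\lambda,\lambda_i')\le0$, so $V_i(\lambda')\le2$. Otherwise $\lambda_i'-\lambda_i=h=\|\lambda'-\lambda\|$, and (2) gives $V_i(\lambda')\le\Phi(\lambda)-Nh$.

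For the bound from below, let $\lambda_i'>0$. If $\lambda_i'\le u_i$, then $u_i>0$, so $\widehat V_i(\lambda,u_i)=0$ by continuity. Hence $\widehat V_i(\lambda,\lambda_i')\ge0$ and $V_i(\lambda')\ge-2$. Otherwise $\lambda_i-\lambda_i'=h=\|\lambda'-\lambda\|$, and (2) gives $V_i(\lambda')\ge-\Phi(\lambda)+Nh$. ∎

Call $x$ a *base* of the cell $c$ if $\Phi^{c,0}(x)\le2$ and $2N\|x-c\|\le7$.

**Lemma A.4.** Suppose that $N\ge\eta/\zeta$. From a base $x$ of $c$, run a $(c',b)$-leg, where either $(c',b)=(c,10)$, or $b=0$ and $c'$ is a neighbor of $c$. Then every proposal passes the safety check, and the endpoint $x'$ satisfies $\Phi^{c',b}(x')\le2$. If the cell $c'$ contains a point $y$ with $\Phi^{c',b}(y)\le1$, then also $2N\|x'-c'\|\le7$.

*Proof.* Write $\Phi=\Phi^{c',b}$. The functions $V^{c',b}$ and $V^{c,0}$ differ by at most $10$, so $\Phi(x)\le12$. Also $2N\|x-c'\|\le9$.

By Lemma A.3(b), every proposal $\lambda'$ has $\Phi(\lambda')\le12$. By Lemma A.3(a), it has $2N\|\lambda'-x\|\le48$. Therefore
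$$r_i(\lambda')\le V_i(\lambda')+2N\|\lambda'-c'\|\le12+48+9=69.$$
So $\widehat r_i(\lambda,\lambda_i')\le71$, and the check passes.

Since $LNh\ge10$, Lemma A.3(b) gives $\Phi(x')\le2$. Finally, Lemma A.3(a) gives $2N\|x'-y\|\le6$, and $2N\|y-c'\|\le1$ because $y$ lies in the cell. ∎

**Proof of Theorem 3.3.**

*Parts (i) and (ii).* Each deployed point is $\mathbf 1$ or has at some time passed the safety check. So $r_i(\lambda^t)\le74$. Each move either goes to $\mathbf 1$, where all losses vanish, or has length at most $h$. So $r_i(\lambda^{t-1},\lambda_i^t)\le75$. This holds at every resolution.

*Part (iii).* When the algorithm stops, $r_i\ge-75$ in every nonzero coordinate.

*Termination.* Let $N_*$ be the first of $1,2,4,\dots$ that is at least $\eta/\zeta$. Suppose that the algorithm reaches this resolution and does not stop during it.

The point $\mathbf 1$ is a base of its cell. By Lemma A.4 and induction, the safety check never fails, and each call Visit$(c)$ starts all its legs from one base of $c$ and returns there.

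A good cell $c'$ contains a point $y$ with $\Phi^{c',0}(y)\le1$. So by Lemma A.4, every marked good cell is visited. All neighbors of a visited cell get marked. Hence every linked cell is visited, including the cell $c$ of Lemma A.2.

We have $\Phi^{c,10}(y^*)\le1$. By Lemma A.4, the endpoint $x'$ of the $(c,10)$-leg satisfies
$$\max\{r_i(x'),-10\}\ge-2-7\quad\text{whenever }x_i'>0.$$
Thus $r_i(x')\ge-9$ in these coordinates, and the stopping rule fires. This is a contradiction.

*Counting.* We have $N_*\le\max\{1,2\eta/\zeta\}$. Since $\eta\le\gamma$ and $h\le1$, every $N\le N_*$ satisfies $Nh\le2$, and so $L\le12/(Nh)$. Resolution $N$ uses at most $2N^d-1$ legs, their retracings and one reset. This is at most $4N^dL\le48N^{d-1}/h$ deployments. As $d\ge2$, the sum over resolutions is at most $96N_*^{d-1}/h$, which gives the stated bound. Summing $n_t$ gives the number of samples. ∎

**Proof of Proposition 3.6.** Let $\lambda$ be safe. If $\lambda_i'\ge u_i$, then $R_i(\lambda,\lambda_i')\le\alpha_i-\varepsilon/4$, and so $R_i(\lambda')\le\alpha_i$. Otherwise $\lambda_i'=\lambda_i+h$, and both quantities are at most $R_i(\lambda)$, by monotonicity and $\eta=0$. This proves (i) and (ii) by induction.

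If $\lambda_i'\le u_i$, then either $\lambda_i'=0$, or $\widehat R_i(\lambda,\lambda_i')\ge\alpha_i-\varepsilon/2$ and hence $R_i(\lambda')\ge\alpha_i-\varepsilon$. Otherwise $\lambda_i'=\lambda_i-h$ and $R_i(\lambda')\ge R_i(\lambda)$. So a tight coordinate stays tight, and a coordinate that is not tight after $t$ steps has the value $1-th>0$. This is impossible once $t\ge1/h$. ∎

### A.3 Lower bound proofs

Let $\alpha_i=1/4$, $\varepsilon\le1/64$ and $\sigma=64\varepsilon/\gamma\le1/16$. Let $w:\Lambda\to[-2,1]^d$ be $M$-Lipschitz, with $2\varepsilon M\le\gamma/4$. Under $\mathcal D(\lambda)$, a sample is $z=(Y,\xi)$, where $Y\sim\mathrm{Bernoulli}(1/2)$ and $\xi=\gamma\lambda/2+4\varepsilon w(\lambda)$. The losses are
$$\ell_i(z,u)=Y\cdot\min\Big\{\frac{1-u}{2\sigma},\ \Big[\frac12+\xi_i-\frac{\gamma u}2\Big]_0^1\Big\}.\tag{3}$$
The minimum in (3) is $\gamma$-Lipschitz in $\lambda$, so Assumption 3.1 holds. Moreover,
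$$R_i(\lambda)=\min\Big\{\frac{1-\lambda_i}{4\sigma},\ \frac14+2\varepsilon w_i(\lambda)\Big\},\tag{4}$$
so the backfire rate is at most $2\varepsilon M$.

A *slow path* is a sequence of safe points, starting at $\mathbf 1$, in which no coordinate falls by more than $\sigma$ in one step. Every safe rollout is a slow path. Indeed, if $R_i(\lambda,u)\le1/4$, then either $u\ge1-\sigma$ or $4\varepsilon w_i(\lambda)+\gamma(\lambda_i-u)/2\le0$. The latter gives $\lambda_i-u\le16\varepsilon/\gamma$.

The next lemma uses the $d$ risk limits to force a slow path to follow the approximate solutions of $d-1$ equations of our choice.

**Lemma A.5.** Let $f:\Lambda\to[1/4,3/4]^{d-1}$ be $K$-Lipschitz with $K\ge1$, and let $0<\tau\le1/16$. Put
$$e_i=\frac{f_i(\lambda)-\lambda_i}{\tau}\ \ (i<d),\qquad e_d=-\min_{i<d}e_i,\qquad w_i=[e_i]_{-1}^2-1,$$
so that we may take $M=2K/\tau$. Every slow path ending at a tight point has a final stretch that begins with $\lambda_d\ge1-2\sigma$, ends with $\lambda_d=0$, and satisfies $|\lambda_i-f_i(\lambda)|\le\tau$ for all $i<d$ throughout.

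*Proof.* By (4), at a tight point each $i$ has $e_i\ge1/2$ or $\lambda_i=0$. For $i<d$ the second alternative implies the first. Hence $e_d\le-1/2$, and so $\lambda_d=0$.

At a safe point, each $i$ has $e_i\le1$ or $\lambda_i\ge1-\sigma$. For $i<d$ the second alternative again implies the first. If $\lambda_d<1-\sigma$, then also $e_d\le1$, so $|e_i|\le1$ for all $i<d$. Take the part of the path after the last time at which $\lambda_d\ge1-\sigma$. ∎

**Proof of Theorem 3.4(a).** We prove the claims for every slow path that ends at a tight point.

If $\eta<2^{13}\varepsilon$, take $w\equiv-\mathbf 1$. The backfire rate is $0$ and only the origin is tight, so at least $1/\sigma\ge T_0$ steps are needed.

Otherwise, apply Lemma A.5 with
$$K=8\Big\lfloor\frac{\eta}{2^{13}\varepsilon}\Big\rfloor,\qquad\tau=\frac1{16},\qquad f_i(\lambda)=Z(\lambda_{i+1}),\qquad Z(u)=\frac14+\operatorname{dist}(Ku,\mathbb Z).$$
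Then $2\varepsilon M=64\varepsilon K\le\eta/16$ and $K\sigma\le1/16$.

A *descent* of coordinate $i$ is a time interval within the final stretch that starts with $\lambda_i\ge5/8$ and ends with $\lambda_i\le3/8$. The whole stretch is a descent of coordinate $d$. We claim that each descent of coordinate $i+1$ contains $K/4$ disjoint descents of coordinate $i$.

For $j=1,\dots,K/2$, let $a_j=5/8-j/(2K)$, and consider the first time in the descent at which $\lambda_{i+1}\le a_j$. At that time $\lambda_{i+1}>a_j-\sigma$. These times are strictly increasing because $\sigma<1/(2K)$. At the $j$-th of them,
$$|\lambda_i-Z(a_j)|\le\tau+K\sigma\le1/8.$$
Since $Z(a_j)=3/4$ for odd $j$ and $Z(a_j)=1/4$ for even $j$, the claim follows.

Thus coordinate $1$ has $(K/4)^{d-1}\ge2$ disjoint descents, and it must rise between them. Each descent takes at least $1/(4\sigma)=\gamma/(2^8\varepsilon)$ steps. Since $K/4\ge\eta/(2^{13}\varepsilon)$, the path has at least $T_0$ steps. ∎

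**Proof of Theorem 3.4(b).** Let $E_k$ be the set of endpoints of slow paths with at most $k$ steps. These sets are compact and nested. By the previous proof, $E_k$ contains no tight point when $k<T_0$.

Define $\mathcal D_k$ in the same way as $\mathcal D$, except that
$$\mathbb P(Y=1)=\frac12+16\varepsilon\min\Big\{1,\frac{\operatorname{dist}(\lambda,E_k)}\sigma\Big\}.$$
This probability is at most $3/4$ and is $(\gamma/4)$-Lipschitz. So $\mathcal D_k$ satisfies Assumption 3.1. It agrees with $\mathcal D$ on $E_k$.

We claim that every point $\lambda$ that is safe for $\mathcal D_k$ lies in $E_{k+1}$. Such a point is safe for $\mathcal D$. So the claim holds if $\lambda$ is within $\sigma$ of $E_k$. Otherwise, since $\mathbf 1\in E_k$, some $\lambda_i<1-\sigma$. Risk $i$ under $\mathcal D_k$ is then at least $(\frac12+16\varepsilon)(\frac12-8\varepsilon)>\frac14$, a contradiction.

*Deployments.* Fix $k<T_0$. The run has the same law under $\mathcal D$ and $\mathcal D_k$, up to and including the choice of its first deployment outside $E_k$. By the guarantee for $\mathcal D$, that deployment exists with probability at least $1-\delta$. By the guarantee for $\mathcal D_k$, it exists and lies outside $E_{k+1}$ with probability at most $\delta$. So under $\mathcal D$, the layer $E_{k+1}\setminus E_k$ is visited with probability at least $1-2\delta$. The layers are disjoint, and we sum over $k$.

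*Samples.* Fix $k<T_0-1$, and stop the run as soon as it chooses a point outside $E_{k+1}$. This happens with probability at least $1-\delta$ under $\mathcal D$ and at most $\delta$ under $\mathcal D_k$. Until then, only samples drawn in $E_{k+1}\setminus E_k$ have different laws under the two maps. Each contributes relative entropy at most
$$\mathrm{kl}\big(\tfrac12,\tfrac12+16\varepsilon\big)=-\tfrac12\ln(1-1024\varepsilon^2)\le700\varepsilon^2.$$
By the chain rule and data processing, the expected number of samples drawn in this layer under $\mathcal D$ is at least $\mathrm{kl}(1-\delta,\delta)/(700\varepsilon^2)$. Sum over $k$. ∎

### A.4 Proof of Theorem 3.5

We reduce from Other End of This Line, which is PSPACE-complete (Papadimitriou, 1994; see Goldberg et al., 2013, Thm. 1). The input is a directed graph on $\{0,1\}^k$ with all in-degrees and out-degrees at most one, given by successor and predecessor circuits. A path starts at $0^k$, and the task is to find its last vertex $v^*$. We ignore self-loops.

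**Drawing the graph.** For each arc $(v,v')$, draw the two directed unit segments $(v,v)\to(v,v')\to(v',v')$ in $[0,1]^{2k}$. Let $\Gamma$ be the union of all these segments. Let $\Gamma_0\subseteq\Gamma$ be the path from the origin to $(v^*,v^*)$.

On each segment, one block of $k$ coordinates is a constant binary vector. Distinct segments that hold the same block constant are at distance $1$. A segment with constant first block $v$ is at distance at least $1/2$ from a segment whose first block moves, unless that block starts or ends at $v$. In that case the two segments are consecutive, and their common corner consists of their two constant blocks. Consequently:

(∗) A point within $\rho<1/4$ of two distinct segments is within $\rho$ of their common corner.

If $x$ is within $1/10$ of the segment from $q$ to $q'$, put
$$P(x)=q+\big[2\|x-q\|-\tfrac12\big]_0^1\,(q'-q).$$
This formula sends points within $1/4$ of an endpoint to that endpoint, so $P$ is well defined by (∗). It is also $10$-Lipschitz. Indeed, two points within $1/10$ of each other either use the same $2$-Lipschitz formula or, by (∗), are sent to the same corner, and any two images are within distance $1$.

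For $\beta\in[-1,1]$, let $S_\beta:\Gamma\to\Gamma$ slide a point by signed arc length $\beta$, stopping if it reaches an end of its path. This map is $1$-Lipschitz in $\beta$. It is $2$-Lipschitz in the point: on equal or consecutive segments, arc distance is at most twice the distance, and other segments are at least $1/2$ apart.

For $x\in\mathbb R^{2k}$ and $s\in[0,1]$, define
$$F(x,s)=[2-20\operatorname{dist}(x,\Gamma)]_0^1\cdot[4s-1]_0^1\cdot S_{\beta(s)}(P(x)),\qquad\beta(s)=[8s-7]_{-1}^1,$$
with $F=0$ where the first factor vanishes. The map $F$ takes values in $[0,1]^{2k}$ and is Lipschitz with an absolute constant. It is computable in polynomial time, because rounding the two blocks of $x$ identifies all segments within $1/10$ of $x$.

**The instance.** Let $d=4k+2$. Write $x_j=2\lambda_j-\frac12$ for $j\le2k$, and $s=1-\lambda_d$. Set $f_j=\frac14+\frac12F_j(x,s)$ for $j\le2k$. Give each $j\in\{1,\dots,2k,d\}$ its own partner $j'$ among the remaining coordinates, and set $f_{j'}=\frac34-\frac12\lambda_j$. Apply Lemma A.5 with $\tau=1/400$, taking the constant $\gamma$ large enough that $\sigma\le\tau$ and $2\varepsilon M\le\gamma/4$.

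A complete safe rollout exists by Thm. 3.3. Take any such rollout and consider its final stretch. If $\lambda_j$ rises by $\Delta$ in one step, its partner falls by at least $\Delta/2-2\tau$. So $\Delta\le6\tau$. Hence each step moves $x$ by at most $12\tau$ and $s$ by at most $6\tau$. Also $\|x-F(x,s)\|\le2\tau$ throughout.

**The rollout follows the line.** We prove three statements by induction along the stretch:

1. $x$ is within $2\tau$ of $\Gamma_0$.
2. If $s\le3/4$, then $x$ is within $2\tau$ of the origin.
3. If $s=1$, then $x$ is within $2\tau$ of $(v^*,v^*)$.

At the start, $s\le2\sigma$ and $F=0$, so all three hold. At any later point, $x$ is within $14\tau<1/20$ of $\Gamma_0$ by the induction hypothesis. So the first factor of $F$ equals $1$, and $P(x)\in\Gamma_0$.

Suppose that $s<1/2$. Statement 2 applied at the previous point, so $\|x\|\le14\tau$ and $P(x)=0$. Since $\beta(s)=-1$, we get $F=0$, and the statements hold.

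Suppose that $s\ge1/2$. Then $y=F(x,s)=S_{\beta(s)}(P(x))$ lies on $\Gamma_0$ and is within $2\tau$ of $x$, which gives statement 1. Computing $P(x)$ from a segment containing $y$ shows that $P(x)$ is within arc length $1/4+4\tau<1$ of $y$. If $\beta(s)=\pm1$, the slide must therefore have stopped at the corresponding end of $\Gamma_0$. This gives statements 2 and 3.

The rollout ends with $s=1$. Any point within $1/10$ of its endpoint gives a vector $x$ within $2\tau+1/5<1/2$ of $(v^*,v^*)$. Rounding recovers $v^*$. ∎

### A.5 Extension proof

**Proof of Theorem 4.1.** Here let $\zeta=\varepsilon/22$, $h=\zeta/\gamma$ and
$$G(\theta,\theta')=\max_{j\ge1}\frac{R_j(\theta,\theta')-\alpha_j+\varepsilon}{\zeta}.$$
The risk limits read $G\le22$. The function $G$ is convex in $\theta'$, and its estimate $\widehat G$ is accurate to within $1$. Moving $\theta$ by $h$ changes $G$ by at most $1$.

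Take a maximal $h$-separated set $\{c_k\}\subseteq\Theta$. It has at most $(1+2/h)^p$ points, and the open balls of radius $h$ around them cover $\Theta$. The cells are the corresponding closed balls, intersected with $\Theta$. Cells are neighbors if they intersect, so points of neighboring cells are within $4h$ of each other.

**Procedure.** Make $\theta^0$ the base of a cell containing it. At the base $x$ of a cell $Q$, do the following.

1. Look for $x'\in Q$ such that $\widehat G(x,x')\le13$, and such that $\widehat R_0(x,x')\le\widehat R_0(x,\theta')+8\zeta$ whenever $\widehat G(x,\theta')\le3$. If there is one, deploy it and stop.
2. For each neighbor $Q'$ that has no base yet, look for $x'\in Q'$ with $\widehat G(x,x')\le13$. If there is one, deploy it as the base of $Q'$, recurse, and then redeploy $x$.

The number of deployments is at most twice the number of cells.

**Safety and stability.** Every deployed point $x'$ has $G(x',x')\le13+1+4=18$. Every move has length at most $4h$, so every transition has $G\le22$.

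Suppose that the procedure stops at $x'$, and let $G(x',\theta')\le0$. Since $\|x-x'\|\le2h$, we have $\widehat G(x,\theta')\le3$. Hence $R_0(x',x')\le R_0(x',\theta')+14\zeta$, and $x'$ is $\varepsilon$-stable.

**Termination.** Suppose that step 1 never succeeds. Call a cell good if it contains a point $y$ with $G(y,y)\le8$, and define linked cells as before. Such a point passes the test in step 2 from any neighboring base. So every linked cell receives a base.

Let $\theta_k^*$ minimize $R_0(c_k,\cdot)$ subject to $G(c_k,\cdot)\le7$. Put $F(\theta)=\sum_k\omega_k(\theta)\theta_k^*$, where the weights are proportional to $(h-\|\theta-c_k\|)_+$ and sum to one. Then $F$ is continuous, and $G(\theta,F(\theta))\le8$ by convexity.

Choose $\psi$ as in Lemma A.2. Brouwer's theorem gives a point
$$y=\psi(y)\,\theta^0+(1-\psi(y))\,F(y).$$
By convexity, $G(y,y)\le8$, so $y$ lies in a good cell. If that cell were not linked, we would have $\psi(y)=1$ and $y=\theta^0$, although $\psi(\theta^0)=0$. So the cell is linked, and $y=F(y)$.

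Let $x$ be the base of that cell. Then $\widehat G(x,y)\le11$. Now let $\widehat G(x,\theta')\le3$. For each $k$ with $\omega_k(y)>0$, we have $\|c_k-x\|\le3h$, and so $G(c_k,\theta')\le7$. The optimality of $\theta_k^*$ then gives $R_0(x,\theta_k^*)\le R_0(x,\theta')+6\zeta$. By convexity, the same bound holds for $R_0(x,y)$. Hence $\widehat R_0(x,y)\le\widehat R_0(x,\theta')+8\zeta$. So $y$ passes step 1, a contradiction. ∎
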